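# Frustratingly Endless Truth Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A worker's average distance from the other workers is a simple estimate of her incompetence. Meir et al. iterate this estimate, weighting each worker by the largest weighted average distance minus her own. The resulting algorithm, iP-TD, is usually the best of their variants on real data. We ask whether it converges.

For yes/no questions, the answer depends on the number of accuracy parameters ("coins") per worker. With one coin, and a heterogeneous population that is better than random on average, iP-TD converges with high probability on large samples. With two coins, for every period there is a population on whose large samples the output cycles with that period, with high probability. With three coins, iP-TD can simulate counter machines. Whether it converges on a given dataset, in exact arithmetic, is **undecidable**, even if every worker is at least 70% accurate and plain majority is right on every question.

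> "Everything was in confusion in the Oblonskys' house."
> — Leo Tolstoy, *Anna Karenina*

## 1 Introduction

Suppose that a crowd has labeled a collection of images, and we must decide whom to trust without knowing any true label. Meir et al. (2023) propose trusting workers who are close to the others on average. Their *Anna Karenina principle* explains when this recovers competence.

Once we have weights, it is tempting to use them in the average itself, and repeat. This is their algorithm iP-TD. Starting from equal weights and pairwise distances $d_{ii'}$, it computes

$$\pi_i^t=\sum_{i'}\omega_{i'}^{t-1}d_{ii'},\qquad \omega_i^t=\max_{i'}\pi^t_{i'}-\pi_i^t. \tag{1}$$

Its only parameter is the number of iterations. Meir et al. cap this at 15, and report that the iterative algorithms they tested typically converged well before the cap.

One might expect a convergence theorem, since (1) is a symmetric linear iteration apart from one maximum. That maximum turns out to be enough for universal computation.

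**Theorem (informal).** *On suitable yes/no datasets with three topics, iP-TD in exact arithmetic runs any given program, and converges if and only if the program halts.*

### 1.1 Contribution and paper structure

Section 2 defines the $k$-coin model, in which a worker has a separate accuracy on each of $k$ topics. Section 3 shows that iP-TD with $k\ge2$ coins can run any recurrence of order $k$ given by a maximum of rational linear forms, one of which has positive coefficients.

Section 4 considers large random datasets. We prove convergence in the one-coin model, for heterogeneous populations that beat guessing on average. We then construct two-coin populations with cycles of any length, which survive sampling noise.

Section 5 proves our main result, undecidability with three coins. Its datasets are carefully constructed and very large. Section 6 shows that for squared Euclidean distances, a fixed point of the iteration can nevertheless be found by a one-dimensional search.

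### 1.2 Related work

**Iterative filtering.** The closest work is that of de Kerchove and Van Dooren (2007, 2010). They assign weights $c-d_i$, where $d_i$ is the squared distance from the current weighted mean. They obtain convergence from a potential function when $c$ is a constant large enough to keep the weights nonnegative. They also use $\max_{i'}d_{i'}-d_i$ as a final trust score.

Under squared Euclidean distance, $d_i$ and the normalized $\pi_i$ differ by a term common to all workers. Thus iP-TD is their iteration with $c$ reset at every step to its smallest admissible value. Our results show that their guarantee does not survive this change.

**Other truth discovery algorithms.** The EM algorithm of Dawid and Skene (1979) increases a likelihood, and the method of Karger, Oh and Shah (2011) is a variant of power iteration. We know of no earlier convergence analysis of iP-TD, nor of an undecidability result for a truth discovery algorithm.

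**Dynamics that compute.** Piecewise affine maps of the plane can simulate Turing machines (Moore 1990; Koiran, Cosnard and Garzon 1994). We borrow from this literature the encoding of a machine by moving rectangles. Universality is also known for influence systems (Chazelle 2012) and learning in games (Andrade, Frongillo and Piliouras 2023).

The difficulty here is that iP-TD has a symmetric matrix, a prescribed starting point, and just one convex scalar nonlinearity. We therefore compress the planar simulation into a positive convex recurrence of order three. This relies on the reversible counter machines of Morita (1996).

## 2 Preliminaries

There are $n$ workers and $m$ questions, and worker $i$ reports $s_i\in\{-1,1\}^m$. The matrix $D$ contains the Hamming distances $d_{ii'}=\frac12-\frac1{2m}\langle s_i,s_{i'}\rangle$. Negating all answers to a question leaves $D$ unchanged, so we let $+1$ denote the correct answer.

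**The algorithm.** We normalize the weights to have average 1. Then (1) reads

$$\omega^0=\mathbf 1,\qquad \omega^{t+1}=W(-D\omega^t),\qquad W(y)_i:=\frac{y_i-\min y}{\operatorname{avg}y-\min y}.$$

The denominator is positive in all our instances. The *output at time $t$* is the majority vote weighted by $\omega^t$. We say that iP-TD *converges* if $\omega^t$ does. All arithmetic is exact.

**Noise model.** In the *$k$-coin model*, the questions form $k$ topics of equal size. A worker of type $\beta\in[-1,1]^k$ has accuracy $(1+\beta_j)/2$ on topic $j$. The case $k=1$ is the usual one-coin model. For $k=2$, letting the topics be the true-yes and true-no questions gives the Dawid–Skene model with sensitivity and specificity.

A *population* is a finitely supported distribution of types. Let $\bar\beta$ be its mean and $\Sigma$ its covariance matrix, and put

$$g(\theta):=\max_\beta\langle\bar\beta-\beta,\theta\rangle,$$

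where the maximum is over the support. If $\Sigma$ is nonsingular, then $g(\theta)>0$ for all $\theta\neq0$.

**Datasets.** We use two kinds.

1. In a *sampled* dataset, types are drawn independently, and answers are independent given the types. "With high probability" (w.h.p.) refers to $n,m\to\infty$ with $\log n=o(m)$ and $\log m=o(n)$.
2. A *balanced* dataset realizes a rational population exactly. List the types with multiplicities proportional to their probabilities, and let $R$ be a common denominator of all accuracies. Each entry $\beta$ of the list becomes a team of $R$ workers, and each topic gets $R$ questions. Member $a$ of the team is right on question $b$ of topic $j$ iff $(a+b)\bmod R<R(1+\beta_j)/2$.

## 3 From Crowds to Recurrences

Let $\beta^i$ be the type of worker $i$. Write $\theta(\omega):=\frac1n\sum_i\omega_i\beta^i$ and $\theta^t:=\theta(\omega^t)$. Note that $\theta^0=\bar\beta$, and that $\theta^t$ always lies in the convex hull of the types.

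**Lemma 1.** *On a balanced dataset, the weighted average answer to every question of topic $j$ at time $t$ is $\theta_j^t$. As long as $g(\theta^t)>0$,*

$$\omega_i^{t+1}=1+\frac{\langle\beta^i-\bar\beta,\theta^t\rangle}{g(\theta^t)},\qquad \theta^{t+1}=\frac{\Phi(\theta^t)}{g(\theta^t)},\qquad \Phi(\theta):=\Sigma\theta+g(\theta)\bar\beta. \tag{2}$$

*Proof.* The answers of a team on topic $j$ form a square whose rows and columns all average to $\beta_j$. If $\omega^t$ is constant on teams, this gives the first claim, and then $\frac1n(D\omega^t)_i=\frac12-\frac1{2k}\langle\beta^i,\theta^t\rangle$. Applying $W$ gives the formula for $\omega^{t+1}$, which is again constant on teams. Averaging $\omega_i^{t+1}\beta^i$ gives $\theta^{t+1}$. ∎

**Example.** Take the types $(\frac16,0)$, $(0,\frac16)$ and $(-\frac16,1)$, with probabilities 66%, 33% and 1%. The balanced dataset has 1200 workers and 24 questions. The ratio $u=\theta_2/\theta_1$ starts at $3/5$. The three scores $\langle\beta,\theta\rangle$ are proportional to $1$, $u$ and $6u-1$, so

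$$u\mapsto\frac{1-5u}{4-12u}\ \text{ on }[0,\tfrac15],\qquad u\mapsto\frac{30u-6}{67-71u}\ \text{ on }[\tfrac15,\tfrac35].$$

The first branch takes values in $[0,\frac14]$, and the second sends $u$ into $[0,u)$. The only fixed point is $(9-\sqrt{33})/24$. It is repelling, with slope about $-1.42$, and a rational orbit cannot land on it. Hence iP-TD does not converge.

### 3.1 Programming a population

By (2), a population matters only through its mean, covariance and convex hull. Rare workers can shape the hull while barely affecting the moments, and we use them to store a program.

Let $\mathcal L$ be a finite set of rational linear forms on $\mathbb R^k$, one of which has all coefficients positive. Its *max-linear recurrence* is

$$w^0=e_1,\qquad w^{t+1}=G(w^t),\qquad G(w):=\Big(\max_{\ell\in\mathcal L}\ell(w),\,w_1,\dots,w_{k-1}\Big).$$

Thus $w^t=(a_t,\dots,a_{t-k+1})$ is a sliding window of a scalar sequence, with $a_t>0$ for $t\ge0$.

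**Theorem 2.** *Consider a max-linear recurrence of order $k\ge2$, and a rational linear form $\chi$ that takes both signs on its orbit. One can compute a rational $k$-coin population with nonsingular covariance, and an invertible matrix $B$, such that:*

1. *$\bar\beta=Be_1$, and $\Phi(Bw)$ is a fixed positive multiple of $BG(w)$ for all $w\ge0$;*
2. *$(Bw)_1$ has the sign of $\chi(w)$ whenever $|\chi(w)|\ge\|w\|_1/10$;*
3. *every type is within $0.05$ of $(0,0.9,\dots,0.9)$ in each coordinate.*

On the balanced dataset, $\theta^t$ is therefore a positive multiple of $Bw^t$, and $\chi$ controls the output on topic 1. By item 3, the output on the other topics is always correct, and every worker has overall accuracy at least 70%.

*Proof.* We first allow types outside $[-1,1]^k$, and identify forms with their coefficient vectors.

*The linear part.* Let $\delta>0$ be the least coefficient of the positive form. Choose distinct positive rationals $\sigma_1,\dots,\sigma_k$, and write $\prod_j(X-\sigma_j^2)=X^k-\sum_ic_iX^{k-i}$. If all $\sigma_j$ are small, then $|c_i|\le\delta/2$ for all $i$. Define the companion matrix $Aw:=(\langle c,w\rangle,w_1,\dots,w_{k-1})$. For $w\geq0$,

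$$G(w)=Aw+\gamma(w)e_1,\qquad\gamma(w):=\max_{\ell\in\mathcal L}\langle\ell-c,w\rangle\ge\tfrac\delta2\|w\|_1.$$

Put $\Sigma=\operatorname{diag}(\sigma_j^2)$. Then $A=Q\Sigma Q^{-1}$ for a Vandermonde matrix $Q$. For a small rational $\epsilon>0$, set $B=\epsilon\Sigma^{-1/2}Q^{-1}$ and $\bar\beta=Be_1$. Note that $\Sigma B=BA$.

*The hull.* Use the *special* types $\bar\beta-B^{-\top}(\ell-c)$ for $\ell\in\mathcal L$, and the *ordinary* types $\bar\beta-2\Sigma^{1/2}y$ for $y\in\{-1,0,1\}^k$. The quantity $\langle\bar\beta-\beta,Bw\rangle$ equals $\langle\ell-c,w\rangle$ for a special type, and $2\epsilon\langle y,Q^{-1}w\rangle$ for an ordinary one. For small $\epsilon$ the latter is at most $\frac\delta2\|w\|_1$. The maximum over all types is then $\gamma(w)$.

*The moments.* Let the coordinates of $y$ be independent, each equal to $1$ and to $-1$ with probability $1/8$. This gives every ordinary type positive probability, and has mean $\bar\beta$ and covariance $\Sigma$.

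The monomials of degree at most two are linearly independent on $\{-1,0,1\}^k$. Hence some rational signed measure on the ordinary types has the same moments of orders 0, 1 and 2 as the counting measure on the special types. Add a small multiple of the counting measure, and subtract the same multiple of the signed measure. All types now have positive probability, and the moments are unchanged. Therefore

$$\Phi(Bw)=BAw+\gamma(w)Be_1=BG(w).$$

*The accuracies.* Let $\sigma_1\to0$ with the other $\sigma_j$ fixed. The matrix $Q$ has an invertible limit, so $\epsilon$ can stay fixed and all differences $\beta-\bar\beta$ stay bounded. Meanwhile $\|\bar\beta\|\to\infty$, since $(Q^{-1}e_1)_1=\prod_{j>1}(\sigma_1^2-\sigma_j^2)^{-1}$. So the hull can be made arbitrarily small relative to its distance from the origin.

Every $Bw^t$ is a positive multiple of a point of the hull, by the weights in (2). As $\chi$ takes both signs on the orbit, the hull contains a point $\beta^*$ with $\chi(B^{-1}\beta^*)=0$. Apply an orthogonal map and a positive scaling that turn $\chi\circ B^{-1}$ into a positive multiple of the first coordinate, and send $\beta^*$ to $(0,0.9,\dots,0.9)$.

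Applying this transformation to the types and to $B$ preserves item 1. For small $\sigma_1$ it gives items 2 and 3 with room to spare. Rational orthogonal matrices are dense, since rational reflections are, so we can take the transformation rational. All requirements are decidable conditions on rational parameters, which can thus be found by search. ∎

## 4 One Coin and Two Coins

**Concentration.** On a sampled dataset,

$$\tfrac1n(D\omega)_i=\tfrac12-\tfrac1{2k}\big(\langle\beta^i,\theta(\omega)\rangle+(E\omega)_i\big),\qquad E_{ii'}:=\tfrac1n\big(\tfrac km\langle s_i,s_{i'}\rangle-\langle\beta^i,\beta^{i'}\rangle\big). \tag{3}$$

By Hoeffding's inequality and a union bound, the following hold w.h.p.

- The frequency of each type is within $o(1)$ of its probability.
- The off-diagonal entries of $E$ are uniformly $o(1/n)$. The diagonal entries are $O(1/n)$, so $\|E\|_{\infty\to\infty}=o(1)$.
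- The average answer of each type to each question is within $o(1)$ of its expectation, uniformly.

We work on this event. By the last item, if $\omega$ is uniformly within $o(1)$ of a bounded function of the type, then every question of topic $j$ has weighted average answer $\theta(\omega)_j+o(1)$.

**Theorem 3 (One coin).** *Fix a one-coin population with $\bar\beta>0$ and at least two types. W.h.p., iP-TD converges geometrically on a sampled dataset, and its output is entirely correct at all times.*

*Proof.* Let $\vec\beta=(\beta^i)_i$, $\omega^*=W(\vec\beta)$ and $b=\bar\beta/2$. The weights $\omega_i^*$ are bounded and increase with $\beta^i$, so $\theta(\omega^*)\ge\theta(\mathbf 1)\ge b$. On the ball $\|\omega-\omega^*\|_\infty\le b/2$ we thus have $\theta(\omega)\ge b/2$. By (3), on this ball and at $\mathbf 1$, an iteration is

$$\omega\mapsto W\big(\vec\beta+E\omega/\theta(\omega)\big).$$

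Near $\vec\beta$ the denominator of $W$ is bounded below. So $W$ is Lipschitz there in the maximum norm, with a constant independent of $n$. The iteration therefore sends $\mathbf 1$ and the whole ball to within $o(1)$ of $\omega^*$, and has Lipschitz constant $o(1)$ on the ball. It converges by the contraction principle. All weighted average answers are at least $b-o(1)>0$. ∎

**Theorem 4 (Two coins).** *For every $P\ge2$ there is a two-coin population, all of whose types have overall accuracy at least 70%, such that the following holds w.h.p. on a sampled dataset. The output is entirely correct at $t=0$ and at all $t\equiv1\pmod P$. At all other times it is wrong on half of the questions. Moreover, iP-TD does not converge.*

*Proof.* Apply Theorem 2 with $\chi(w)=3w_1-2w_2$ and the forms

$$\frac{(2j+1)w_1-w_2}{(j+1)^2}\ \ (0\le j\le P-2),\qquad\frac{w_1}P,\qquad w_2-(P-1)w_1,\qquad\frac{w_1+w_2}{2P^2}.$$

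At $w=(1,u)$, the first family consists of the tangents to the convex function $1/(1+u)$ at $u=j$. Hence the ratio $u=w_2/w_1$ follows the orbit

$$0\to1\to2\to\dots\to P\to1\to\cdots.$$

At $u=P-1$ the form $w_1/P$ is the unique maximizer, so a whole neighborhood of $P-1$ is mapped to $P$. Along the orbit $|\chi(w)|\ge\|w\|_1/3$, and $\chi$ is positive exactly when $u\in\{0,1\}$.

It remains to handle the noise. On the hull of the types, $g$ is bounded away from zero, so the weights given by (2) are at most some constant $\Omega$. Suppose $\|\omega^t\|_\infty\le\Omega+1$. By (3), both equations in (2) then hold up to an error $o(1)$ that does not depend on $t$. In particular $\|\omega^{t+1}\|_\infty\le\Omega+1$, so this continues forever.

The direction of $\theta^t$ thus follows the continuous map induced by $\Phi$, with uniformly small errors. After $P-1$ steps it is in the neighborhood where that map is constant. There the accumulated error is erased, and by continuity the direction returns to that neighborhood every $P$ steps. So it stays within $o(1)$ of the direction of $Bw^t$ for all $t$. Consequently $\theta_1^t$ has the sign of $\chi(w^t)$ and is bounded away from zero, which proves all the claims. ∎

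## 5 Three Coins and Undecidability

A *two-counter machine* has finitely many states and two counters in $\{0,1,2,\dots\}$. In each state it does one of two things:

- add $-1$, $0$ or $1$ to a specified counter and move to a specified state; or
- test whether a specified counter is zero, and move to a state determined by the result.

It halts when its move is undefined, which includes decrementing zero. It is *reversible* if every configuration has at most one predecessor. We use one external result.

**Fact (Morita 1996).** *It is undecidable whether a given reversible two-counter machine halts from a given configuration.*

The instruction set matters here (Dudenhefner 2022), and ours is Morita's. If some move leads into the initial configuration, we treat that single move as undefined. Halting remains undecidable, since simulating a run known to stop reveals why it stops. Below, a *machine* is a reversible two-counter machine with an initial configuration, under this convention.

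**Theorem 5 (Three coins).** *From a machine one can compute a balanced three-coin dataset, in which every worker is at least 70% accurate and plain majority is entirely correct, such that:*

- *if the machine halts, then iP-TD converges and its output is eventually entirely correct;*
- *otherwise, iP-TD does not converge. Its output is entirely correct when $3\mid t$, and wrong on a third of the questions at all other times.*

**Corollary 6.** *It is undecidable whether iP-TD converges on a given yes/no dataset, and whether its output stabilizes. No computable function of the dataset bounds the time at which the output stabilizes, when it does.*

Indeed, given such a bound, comparing the next three outputs would decide halting. The same holds for real-valued labels, since squared Euclidean distance is proportional to Hamming distance on $\{-1,1\}^m$.

We prove Theorem 5 by turning the machine into a planar map, then into a program with three registers, and finally into one max-linear recurrence.

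### 5.1 A planar map

A *round* is a map $(p,q)\mapsto(q,F(p,q))$, where $F$ is a maximum of finitely many rational functions $\alpha_0+\alpha_1q-\alpha_2p$ with $\alpha_2>0$.

**Lemma 7.** *From a machine one can compute a composition of rounds $\Psi$ with the following property. If the machine never halts, then all points $\Psi^\nu(-\frac23,1)$, $\nu\ge1$, lie in $[0,\frac12]^2$. If it halts, they lie there until one falls in the exit box $[0,\frac12]\times[-\frac12,-\frac14]$.*

*Proof.* *Available maps.* The rotation $J(p,q)=(q,-p)$ is a round, and $J^{-1}=J^3$. A round followed by $J^{-1}$ is $(p,q)\mapsto(-F(p,q),q)$. So we can replace $p$ by any concave piecewise affine function of $(p,q)$ with positive slopes in $p$. Conjugating by $J^2$ gives the convex ones, and conjugating by $J$ lets us act on $q$.

We obtain all *shears* $p\mapsto p+\phi(q)$ with $\phi$ continuous and piecewise affine, since $\phi$ is a convex function plus a concave one. We also obtain all *stretches* $p\mapsto\psi(p)$ with $\psi$ an increasing piecewise affine bijection, since $\psi$ is a composition of such maps with one breakpoint. Their vertical versions are available too.

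*Moving rectangles.* Call a finite family of disjoint closed axis-parallel rectangles *tidy* if their $q$-ranges are pairwise equal or disjoint. Degenerate rectangles are allowed. Suppose one tidy family is matched bijectively to another, each rectangle by a rational affine map with a positive diagonal linear part. We claim that some composition of rounds agrees with all these maps.

A horizontal shear that translates each row makes the $p$-ranges of a tidy family disjoint. Shears have shears as inverses, so we may assume both families have disjoint $p$-ranges. Now apply, in order:

1. a vertical shear that makes the $q$-ranges disjoint as well;
2. a horizontal and a vertical stretch that give each rectangle its required scaling;
3. a horizontal shear that moves each rectangle to its target $p$-range;
4. a vertical shear that moves it to its target $q$-range.

At each stage the relevant ranges are disjoint, so each shear can be a separately chosen translation on each rectangle. This proves the claim.

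*The machine.* Number the states $1,\dots,S$, and encode the configuration $(s,c_1,c_2)$ as

$$\frac{(2s+2^{-c_1},\ 2s+2^{-c_2})}{4S+2}\in[0,\tfrac12]^2.$$

Fix $c^*\ge2$ larger than both initial counters. A *target cell* specifies a state and, for each counter, either one value below $c^*$ or the ray $[c^*,\infty)$. *Source cells* are defined likewise, but with threshold $c^*-\Delta$ for a counter to which the state adds $\Delta$.

On each source cell, the move is either undefined or maps the cell onto a target cell. By reversibility these targets are distinct. The initial configuration is itself a target cell, and by our convention it is unused.

Represent a cell by a rectangle, replacing the values $2^{-c}$ on a ray by their closed convex hull. Each kind of cell gives a tidy family, and each move is affine with a positive diagonal linear part. Send the additional point $(-\frac23,1)$ to the initial configuration. Send the source cells with no move into disjoint rows of the exit box. Both families remain tidy, and the claim gives $\Psi$. ∎

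### 5.2 Three registers

Append $J^4$ to $\Psi$, and let $F_1,\dots,F_N$ define its rounds. Extending them periodically, put

$$x_{-1}=-\tfrac23,\qquad x_0=1,\qquad x_j=F_j(x_{j-2},x_{j-1}).$$

Then $(x_{\nu N-1},x_{\nu N})=\Psi^\nu(-\frac23,1)$. We stop at the *exit round* $j^*$, the multiple of $N$ at which the exit box is reached, if there is one.

Let $\bar j\in\{1,\dots,N\}$ be the residue of $j$. Rescale $x_j$ by $\epsilon^{\bar j}$ whenever $\bar j\le N-2$, and adjust the rounds accordingly. This leaves $\Psi$ unchanged and keeps every $\alpha_2$ positive. In the first $N-2$ rounds it multiplies $\alpha_0$ and $\alpha_1$ by at most $\epsilon$, and in the last two they are zero.

Every period starts in $[-1,1]^2$, so we can compute an $\epsilon$ for which all pieces have $|\alpha_0|,|\alpha_1|<1$, and $|x_j|\le\frac18$ whenever $\bar j\le N-2$. Define

$$U_j=1+3x_{j-1}+x_j,\qquad V_j=1-x_j,\qquad H_j=1+x_j.$$

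Then $(U_0,V_0,H_0)=(0,0,2)$, and all later values up to the exit round lie in $[\frac12,5]$.

At the end of round $j$ we have $1=\frac{H+V}2$, $x_j=\frac{H-V}2$ and $x_{j-1}=\frac{U-H}3$. Substitution shows that a round is performed by three successive assignments, each using the current contents of the registers:

$$\begin{aligned}
U&\leftarrow\max\Big\{(1+\alpha_0)\tfrac{H+V}2+(3+\alpha_1)\tfrac{H-V}2-\alpha_2\tfrac{U-H}3\Big\},\\
V&\leftarrow\tfrac52H-U-\tfrac12V,\\
H&\leftarrow6H-2U-3V.
\end{aligned}\tag{4}$$

The maximum is over the pieces of that round. We also use the *exit form* $2H-U-V$, which equals $-x_j$ just before the $V$-step of round $j$.

All these forms are **positive in $H$ and negative in $U$ and $V$**. This sign pattern will let us switch off a form when it is not its turn.

### 5.3 A single maximum

**Lemma 8.** *From a machine one can compute a max-linear recurrence of order three with the following properties. Call $w^t$ peaked if its entry $a_{t'}$ with $3\mid t'$ is at least ten times each other entry. Then $w^0$ and $w^1$ are peaked. If the machine never halts, every $w^t$ is peaked. If it halts, $w^t$ converges to a positive multiple of $(1,1,1)$.*

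*Proof.* Choose an integer $C$ such that all coefficients in (4) and in the exit form have absolute value in $[1/C,C]$. Put $M=11C^2$ and $\Gamma=20M^N$. Let $K$ be a large integer, chosen last; it will have to satisfy finitely many computable lower bounds. Define

$$(b_{3j-2},b_{3j-1},b_{3j})=(U_j,V_j,H_j),\qquad(\kappa_{3j-2},\kappa_{3j-1},\kappa_{3j})=\Gamma^j\big(M^{-\bar j},M^{\bar j},K\big).$$

Write each form used in step $s\in\{1,\dots,3N\}$ as $\lambda(b_{s-1},b_{s-2},b_{s-3})$. The set $\mathcal L$ consists of:

- for each such $s$ and $\lambda$, the form $\kappa_s\,\lambda\big(w_1/\kappa_{s-1},\,w_2/\kappa_{s-2},\,w_3/\kappa_{s-3}\big)$;
- the exit form, rescaled in the same way for $s=3N-1$, but with prefactor $\kappa_{s-2}=\Gamma^{N-1}K$;
- the *averaging form* $\eta w_1+\eta w_2+(1-2\eta)w_3$, where $\eta=K^{-2}$.

By homogeneity we may start from $w^0=(2K,0,0)$.

**Before the exit.** We show by induction that $a_t=\kappa_tb_t$ until the $V$-step of the exit round. This holds for $t=-2,-1,0$. Assume it holds for the window $w^{t-1}$.

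Since $\kappa_{t+3N}=\Gamma^N\kappa_t$, the forms of (4) with $s\equiv t\pmod{3N}$ have maximum $\kappa_tb_t\ge\kappa_t/2$. When it is the exit form's turn, its value is $-x_j\kappa_{t-2}$, which is nonpositive before the exit round. The averaging form has value at most

$$5\kappa_{t-3}+O(\kappa_t/K)\le\kappa_t/4+O(\kappa_t/K)<\kappa_t/2.$$

It remains to bound the forms that are out of turn. Such a form sees the true register values multiplied by $\rho_i=\kappa_{t-i}/\kappa_{s-i}$, for $i=1,2,3$. By periodicity there are only finitely many triples $\rho$, up to a common factor.

Suppose $s\not\equiv t\pmod 3$. Then the true $H$ is multiplied by a factor of order $K$ and meets a negative coefficient. The argument with the positive coefficient is multiplied by a factor of order $1/K$. So the value is negative.

Suppose $s\equiv t\pmod3$. Let $r$ and $j$ be the residues of the rounds of $s$ and $t$, so $r\ne j$. After removing a common power of $\Gamma$, the factor on $H$ is 1, and the other factors are as follows.

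| Step | Factor on $U$ | Factor on $V$ |
|---|---|---|
| $U$ | $M^{\overline{r-1}-\overline{j-1}}$ | $M^{\overline{j-1}-\overline{r-1}}$ |
| $V$ | $M^{r-j}$ | $M^{\overline{j-1}-\overline{r-1}}$ |
| $H$ | $M^{r-j}$ | $M^{j-r}$ |

If a nonzero register has a factor of at least $M$, the value is negative, because $5C-M/(2C)<0$. Zero registers occur only at $t=1$ and $t=2$. At $t=2$ we have $r>j=1$, and the large factor falls on $U_1\neq0$. The table therefore leaves just two cases:

- the $U$-step at $t=1$, where $r>j=1$;
- a $V$-step with $r=1<j$.

Neither involves the exit form. In both, the prefactor, including the removed power of $\Gamma$, is at most $\kappa_t/M$. So the value is at most $5C\kappa_t/M<\kappa_t/2$. This completes the induction. For large $K$, all these windows are peaked.

**After the exit.** At $t^*=3j^*-1$, the exit form has value at least $\Gamma^{j^*-1}K/4$. By the bounds above, all other forms are at most $5\kappa_{t^*}$, which does not depend on $K$. So the exit form wins. In units of $\Gamma^{j^*-1}K$, the new window satisfies

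$$w_1\in[\tfrac14,\tfrac12],\qquad0<w_2\le1,\qquad w_3=h:=H_{j^*-1}\in[1,\tfrac32].$$

We claim that the averaging form wins from now on. An averaging step keeps all entries in $(0,h]$, and preserves

$$I(w):=w_1+(1-\eta)w_2+(1-2\eta)w_3.$$

Initially $I\ge h+\frac14-3\eta\ge h+\frac18$. Hence, as long as averaging continues, any two entries sum to at least $\frac18$.

Up to a positive prefactor, every other form has one positive coefficient of order $1/K$, and two negative coefficients independent of $K$. For large $K$ it is negative on all such windows, which proves the claim. The averaging step is a primitive stochastic matrix, so $w^t$ converges to a positive multiple of $(1,1,1)$. ∎

*Proof of Theorem 5.* Let $\chi(w)=3w_1-w_2-w_3$. On a peaked window, $|\chi(w^t)|\ge\|w^t\|_1/2$, and $\chi(w^t)>0$ exactly when $3\mid t$. In particular $\chi(w^0)>0>\chi(w^1)$. Apply Theorem 2 to the recurrence of Lemma 8, and take the balanced dataset. Plain majority is the output at $t=0$, so it is entirely correct.

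If the machine halts, the direction of $\theta^t$ converges, and by (2) so do the weights. Moreover $\chi(w^t)/\|w^t\|_1\to\frac13$, so the output is eventually correct.

Otherwise every window is peaked, and topic 1 is answered wrongly exactly when $3\nmid t$. The direction of $w^t$ does not converge, so neither does that of $\theta^t$. As $\theta^t$ is linear in $\omega^t$ and bounded away from zero, the weights do not converge. ∎

## 6 Fixed Points Without Iteration

These failures are not caused by a lack of self-consistent weights. Let $Z=I-\frac1n\mathbf 1\mathbf 1^\top$, where $I$ is the identity matrix, and put $L=-ZDZ$ and $v=-ZD\mathbf 1$. For squared Euclidean distances, including Hamming distances, $L$ is positive semidefinite. Write $v=\sum_jv_j$, with nonzero $v_j$ in eigenspaces of $L$ having distinct eigenvalues $\lambda_j$.

**Proposition 9.** *Let $D$ consist of squared Euclidean distances, and suppose that the workers' average distances are not all equal. For $h>\max_j\lambda_j$, put $y(h)=\sum_jv_j/(h-\lambda_j)$. The equation $\min_iy_i(h)=-1$ has a solution, and every solution gives a fixed point $\mathbf 1+y(h)$ of iP-TD.*

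*Proof.* We have $v\neq0$ and $y(h)\perp\mathbf 1$. As $h\to\infty$, $y(h)\to0$. As $h$ decreases to $\max_j\lambda_j$, the norm of $y(h)$ diverges, so its minimum tends to $-\infty$. Continuity gives a solution. At a solution, $-ZD(\mathbf 1+y)=v+Ly=hy$ with $h>0$. Therefore $W(-D(\mathbf 1+y))=W(y)=\mathbf 1+y$. ∎

Bisection on $h$ thus approximates a fixed point to any accuracy, even on the datasets of Theorem 5.

## 7 Conclusion

In the one-coin setting of Theorem 3, the Anna Karenina principle ranks workers along a single axis, and iterating it is harmless. With more than one skill, the identity of the worst worker can keep changing. Since that worker sets the baseline for all weights, a small minority can steer the iteration into a cycle, or through an arbitrary computation.

The iteration cap is therefore part of the definition of iP-TD, and cannot in general be replaced by "repeat until convergence." Our results do not say how often this matters on real data. We also leave open whether convergence is decidable for balanced two-coin datasets, and how accurate the fixed points of Section 6 are in practice.
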